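# KALE GAN: Global Convergence of Adversarial Training for Deep Residual Generators with Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze a generative adversarial network whose loss is the KALE, a kernel relaxation of the Kullback-Leibler divergence. The generator is a deep residual network with kernel blocks and Gaussian noise at each layer. On the torus, we prove that this game has no bad stationary points: at every value of the weights, the KALE is bounded in terms of the weight decay and the norm of the gradient. It follows that simultaneous stochastic gradient descent-ascent, run on all layers from any initialization, learns every smooth positive target at a cost polynomial in the inverse accuracy and in the condition number of the target. If a small Cauchy noise is added to the real samples, the same algorithm learns *every* probability measure to Wasserstein accuracy $\varepsilon$, at a cost polynomial in $1/\varepsilon$ in each fixed dimension. We make no assumption on the training trajectory and do not linearize the network. The proof combines a log-Sobolev inequality for the KALE, valid for singular sources, with a conservation law along the depth of the generator.

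## 1 Introduction

We are interested in whether adversarial training actually finds the data distribution. A Generative Adversarial Network (GAN) [1, 2] fits a generator to a target $\mathbb Q$ by gradient descent, while a critic estimates a divergence between the two by gradient ascent. The divergence is convex in the generated distribution. It is not convex in the weights of a deep generator, so standard optimization theory only leads to a stationary point, which may have missed part of the target.

Wasserstein gradient flows were proposed as a tractable model of this process [3, 4]. Glaser, Arbel and Gretton [4] introduced the flow of the KALE (KL Approximate Lower bound Estimator) [5, 6]. This divergence is finite between mutually singular distributions, and keeps some of the sensitivity of the KL. One of their motivations was to learn from such flows when GANs converge.

Two obstacles stand in the way. First, the flow has non-optimal stationary points, and its convergence in [4] is conditional on properties of the trajectory. Second, a generator cannot move its samples freely. It acts through a composition of layers, and the resulting preconditioner changes during training and can degenerate.

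In this paper, we overcome both obstacles for residual generators with noise injection. In Section 2, we show that Langevin diffusion decreases the KALE at a rate proportional to its value, from any source. In Section 3, we use this inequality at the last layer of the generator and carry it through the depth by an almost conserved Hamiltonian. This gives our main result, Theorem 2: every approximately stationary generator is close to the target. In Section 4, we deduce polynomial guarantees for stochastic descent-ascent, first for smooth targets and then for targets with arbitrary support. The Langevin diffusion appears only in the analysis, and the algorithm accesses the target only through samples.

**Related work.** For flows, Stein et al. [7] identify the KALE as a Moreau envelope. Chen et al. [8] prove near-global convergence for its $\chi^2$ analogue, under regularity assumptions along the trajectory. Chizat et al. [9] prove global convergence of the Maximum Mean Discrepancy (MMD) flow for the Coulomb kernel, and local convergence for smoother Riesz kernels. These results involve no generator.

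For GANs, local stability is studied in [10, 11]. Global results cover one-layer generators [12], shallow overparameterized generators against a linear critic [13], infinitely wide shallow generators [14], and layerwise training on targets with a special hierarchical structure [15]. Mroueh and Nguyen [16] allow general generators, but require a non-degeneracy condition at every iterate. We know of no earlier unconditional polynomial guarantee for end-to-end adversarial training of a deep generator on a nonparametric class of targets.

Our generator is a discretized neural SDE, an architecture trained adversarially in [17], with kernel blocks as in [18, 19]. It is also a controlled Markov chain. Global guarantees for plain policy gradient methods typically involve a ratio between optimal and current state distributions [20], and we need no bound on such a ratio. Conservation of the Hamiltonian is classical in optimal control [21], and Owhadi [19] uses it to describe minimizers of regularized residual networks. The smallness of a similar quantity over long horizons is known for Schrödinger bridges [22]. Here these two effects are used to certify that stationary points fit the target. We also borrow the score function gradient estimator [23], instance noise [24], and the descent-ascent analysis of [25].

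## 2 A log-Sobolev inequality for the KALE

This section concerns the divergence alone. Its result is the only step of our argument that relies on the KALE being close to the KL.

**Mathematical details and notation.** We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and write $\mathcal P(\mathbb T^d)$ for its probability measures. For an integer $t>d/2$, the Sobolev space $H^t$ with inner product $\int f\,(1-\Delta)^t g\,dx$ is the Reproducing Kernel Hilbert Space of the periodic Matérn kernel
$$k_t(x,y)=\sum_{\xi\in\mathbb Z^d}(1+|2\pi\xi|^2)^{-t}e^{2\pi i\xi\cdot(x-y)}.$$
Fix an integer $s\ge d+6$. Critics belong to $\mathcal H=H^s$, with kernel $k=k_s$ and $K=k(x,x)\geq1$. Vector fields belong to $\mathcal V=(H^{2s})^d$, with scalar kernel $\kappa=k_{2s}$. Norms without a subscript are the Hilbert norms of the objects concerned. For $v\in\mathcal V$, we set $\mathcal A_v=\Delta+v\cdot\nabla$. The letters $c$ and $C$ denote positive constants that depend only on $(d,s)$ and may change from line to line.

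**Definition 1 (KALE [4]).** For $\lambda>0$, $\mathrm{KALE}(\mathbb P\,\|\,\mathbb Q)=(1+\lambda)F(\mathbb P)$, where
$$F(\mathbb P)=\max_{h\in\mathcal H}\Big\{1+\int h\,d\mathbb P-\int e^h\,d\mathbb Q-\frac\lambda2\|h\|^2\Big\}.\tag{1}$$
The unique maximizer $h_{\mathbb P}$ is called the witness function.

**Mathematical assumptions.** We use two assumptions. The first will be removed in Section 4.2.

**Assumption 1 (Target).** $\mathbb Q$ has a density $q$ with $q\ge1/\Lambda$ and $\|q\|_{C^{2s+1}}\le\Lambda$, for some $\Lambda\ge2$.

**Assumption 2 (Regularization).** $\lambda\le\Lambda^{-c_0}$, where $c_0=c_0(d,s)\ge1$ is a sufficiently large constant.

We call $\Lambda$ the condition number of the target, and write $b=\nabla\log q$ for its score. The target may be multimodal, and $\lambda$ does not depend on the desired accuracy.

**Theorem 1 (Log-Sobolev inequality for the KALE).** *Under Assumptions 1 and 2, for every $\mathbb P\in\mathcal P(\mathbb T^d)$,*
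$$\mathrm{KALE}(\mathbb P\,\|\,\mathbb Q)\le-\Lambda^{c}\int\mathcal A_b h_{\mathbb P}\,d\mathbb P .$$

The integral is the derivative of $F$ when $\mathbb P$ follows the Langevin diffusion of $\mathbb Q$. With the KL in place of the KALE and $\log(d\mathbb P/d\mathbb Q)$ in place of $h_{\mathbb P}$, the statement becomes the usual log-Sobolev inequality. Theorem 1 remains informative when $\mathbb P$ is singular, and thus applies to a collapsed generator.

The second order part of $\mathcal A_b$ is essential. No such bound holds with the dissipation $\int|\nabla h_{\mathbb P}|^2d\mathbb P$ of the KALE flow on the right, since this quantity vanishes at $\mathbb P=\delta_x$ whenever $x$ minimizes $F(\delta_x)$.

## 3 KALE GAN

We now replace the free particles of the KALE flow by a generator. All proofs are in the appendix.

### 3.1 Residual generators with noise injection

Fix a depth $L$ and a step $\delta>0$, and set $T=L\delta$. The weights are $\theta=(v_1,\dots,v_L)\in\mathcal V^L$, with norm $\|\theta\|^2=\delta\sum_l\|v_l\|^2$. The generator takes a uniform $X_0\in\mathbb T^d$ and independent standard Gaussian vectors $U_1,\dots,U_L$, and computes
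$$X_l=X_{l-1}+\delta\,v_l(X_{l-1})+\sqrt{2\delta}\,U_l \pmod{\mathbb Z^d},\qquad l=1,\dots,L.\tag{2}$$
We write $\mathbb P_\theta$ for the law of $X_L$. The noise is added to the state, whereas in [3, 4] it perturbs the point at which the velocity is evaluated. With weight decay $\alpha>0$, the generator minimizes
$$G(\theta)=F(\mathbb P_\theta)+\frac\alpha2\|\theta\|^2 .$$
By (1), this is a min-max problem over $(\theta,h)$.

### 3.2 Stationary points of the KALE GAN

**Theorem 2 (No bad stationary points).** *Let Assumptions 1 and 2 hold. Let $\alpha\in(0,1]$, $T=\alpha^{-2}$ and $L\ge\alpha^{-20}$. Then, for every $\theta\in\mathcal V^L$,*
$$\mathrm{KALE}(\mathbb P_\theta\,\|\,\mathbb Q)\le\lambda^{-c}\big(\alpha+\alpha^{-6}\|\nabla G(\theta)\|\big).$$

In particular, every stationary point, including every saddle point, has KALE at most $\lambda^{-c}\alpha$.

To see why, note that by Theorem 1 a generator with a large KALE would be improved by appending one layer with drift $b$. Training cannot add a layer, and no existing layer need be idle. However, the value of an extra layer can be measured at every depth. Let $\rho_l$ be the law of $X_l$, and let $u_l(x)=\mathbb E[h_{\mathbb P_\theta}(X_L)\mid X_l=x]$. To first order in $\delta$, the best layer inserted at depth $l$ changes $G$ by $\delta\mathcal E_l$, where
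$$\mathcal E_l=\min_{\varphi\in\mathcal V}\Big\{\int\mathcal A_\varphi u_l\,d\rho_l+\frac\alpha2\|\varphi\|^2\Big\}\tag{3}$$
is the Hamiltonian. The proof rests on three facts.

1. At the output, Theorem 1 gives $\mathcal E_L\le-\Lambda^{-c}F(\mathbb P_\theta)+\frac\alpha2\|b\|^2$.
2. When $\nabla G(\theta)$ is small, $\mathcal E_l$ is almost conserved: no $\mathcal E_l$ exceeds $\mathcal E_L$ by much.
3. The average of $\mathcal E_l$ over the layers is at least $-\lambda^{-c}\alpha$. This is because the variance of the critic's output is bounded and is shared among all layers.

Together, they force $F(\mathbb P_\theta)$ to be small.

## 4 KALE Descent-Ascent

### 4.1 The KALE Descent-Ascent Algorithm

Both players take one stochastic gradient step per iteration, with constant step sizes.

> **Algorithm 1: KALE Descent-Ascent**
>
> **Input:** initial weights $\theta^0$, initial critic $h^0=0$, step sizes $\gamma,\eta$, batch size $B$, number of iterations $n$.
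>
> **For** $j=0,\dots,n-1$: draw $B$ independent forward passes (2) with weights $\theta^j$, and $B$ independent samples $Y\sim\mathbb Q$. With $\widehat{\mathbb E}$ the batch average, set, for all $l$,
> $$v_l^{j+1}=(1-\gamma\alpha)v_l^j-\frac{\gamma}{\sqrt{2\delta}}\,\widehat{\mathbb E}\big[h^j(X_L)\,\kappa(X_{l-1},\cdot)\,U_l\big],$$
> $$h^{j+1}=(1-\eta\lambda)h^j+\eta\,\widehat{\mathbb E}\big[k(X_L,\cdot)-\min\{e^{h^j(Y)},\lambda^{-d-1}\}\,k(Y,\cdot)\big].$$
>
> **Output:** $\theta^N$, with $N$ uniform on $\{0,\dots,n-1\}$.

The generator update uses an unbiased estimate of the gradient of $\int h^jd\mathbb P_\theta$ (Lemma 2). The clipping in the critic update is inactive at the witness function (Lemma 1), so it does not change the divergence.

**Theorem 3 (Global convergence).** *In the setting of Theorem 2, there are step sizes $\gamma,\eta\ge\lambda^c$, depending only on $(\lambda,d,s)$, such that for all $\theta^0$, $n$ and $B$,*
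$$\mathbb E\,\mathrm{KALE}(\mathbb P_{\theta^N}\,\|\,\mathbb Q)\le\lambda^{-c}\bigg(\alpha+\alpha^{-6}\sqrt{\frac{1+\alpha\|\theta^0\|^2}{n}+\frac LB}\bigg).$$

For instance, the choice
$$\theta^0=0,\qquad L=\lceil\alpha^{-20}\rceil,\qquad n=\lceil\alpha^{-14}\rceil,\qquad B=nL\tag{4}$$
gives an expected KALE of at most $\lambda^{-c}\alpha$. Each block is then a one-hidden-layer network with at most $nB$ kernel units. The whole run uses $nB$ real samples and $O(n^2B^2L)$ kernel evaluations and vector operations. For a fixed target, the cost of reaching accuracy $\varepsilon$ in KALE is therefore a power of $1/\varepsilon$ whose exponent does not depend on the dimension. The prefactor does.

### 4.2 Targets with arbitrary support

All constants above are polynomial in $\Lambda$ when $\lambda=\Lambda^{-c_0}$. This lets us treat targets that lie on a manifold, have disconnected support, or have atoms. We add independent Cauchy noise of scale $\sigma$ to each coordinate of each real sample. Its heavy tails make the condition number polynomial in $1/\sigma$, whereas Gaussian noise could make it exponential.

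**Theorem 4 (Learning every distribution).** *For each $\varepsilon\in(0,1/2]$, there is a choice of $\sigma$ and of the other hyperparameters, depending only on $(\varepsilon,d,s)$, with the following property. For every $\mathbb Q\in\mathcal P(\mathbb T^d)$, Algorithm 1, started at $\theta^0=0$ and run on noisy samples of $\mathbb Q$, satisfies*
$$\mathbb E\,W_1(\mathbb P_{\theta^N},\mathbb Q)\le\varepsilon,$$
*and uses at most $\varepsilon^{-c}$ samples, kernel evaluations and arithmetic operations.*

Here $W_1$ is the Wasserstein-1 distance. Taking for $\mathbb Q$ an empirical measure covers training by resampling from a finite dataset. The exponent $c$ must grow with $d$, for statistical reasons alone [26].

## 5 Discussion and further work

We have shown that adversarial training of a deep noisy generator against a KALE critic converges globally in polynomial time. The argument uses both sides of the interpolation studied in [4]. Because $\lambda$ is positive, the critic's problem is strongly concave and can be solved from samples. Because $\lambda$ is small, the loss inherits a log-Sobolev inequality from the KL.

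The results have limits. The exponents are large and have not been optimized. The guarantee is for a random iterate. Singular targets are reached through noise on the real samples. We use the score function estimator because its variance is polynomially bounded, and we do not prove such a bound for backpropagation. Finally, the proof needs a large total noise variance $2T$, Matérn kernels, and a compact domain. Deterministic generators, blocks with trained hidden weights, and Gaussian kernels are not covered.

---

# Appendix

Appendix A lists the classical inequalities we use. Appendices B to E prove Theorems 1 to 4. Appendix F contains three auxiliary lemmas, whose proofs do not depend on the theorems.

## A Mathematical Background

**Sobolev and Gagliardo-Nirenberg inequalities** [27]. The embeddings $\mathcal H\subset C^6$, $\mathcal V\subset C^s$ and $H^1\subset L^{2+2/d}$ are continuous. For $1\le i\le6$,
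$$\|f\|_{C^i}\le C\|f\|_\infty^{1-a_i}\|f\|_{\mathcal H}^{a_i},\qquad a_i=\frac{i}{s-d/2}\le\frac{2i}{s}.\tag{5}$$

**Poincaré and log-Sobolev inequalities** [28]. Under Assumption 1, $\mathbb Q$ is a bounded perturbation of the uniform measure. Hence, for $w\in C^1$, both $\mathrm{Var}_{\mathbb Q}(w)$ and $\int w^2\log\big(w^2/\!\int w^2d\mathbb Q\big)d\mathbb Q$ are at most $C\Lambda^2\int|\nabla w|^2d\mathbb Q$.

**Bramble-Hilbert lemma** [29]. On a cube $Z$ of side 3, for each $f\in H^{s+1}(Z)$ there is a polynomial $\pi$ of degree at most $s$ with $\|f-\pi\|_{C^1(Z)}\le C\|\nabla^{s+1}f\|_{L^2(Z)}$.

**Remez inequality** [30]. If $Z\subset\mathbb R^d$ is a convex body, $S\subset Z$ has volume $|S|>0$, and $\pi$ is a polynomial of degree at most $s$, then $\sup_Z|\pi|\le(4d|Z|/|S|)^s\sup_S|\pi|$.

Throughout, $\chi_r$ is a smooth nonnegative mollifier supported in the ball of radius $r$. For $r\le1/2$, it satisfies $\|\chi_r*f\|_{\mathcal H}\le Cr^{-s}\|f\|_\infty$.

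## B Proof of Theorem 1

In this section, $C_\Lambda$ denotes a quantity in $[1,\Lambda^c]$, and $o(1)$ denotes a quantity bounded by $\Lambda^c\lambda^\beta$ with $\beta=\beta(d,s)>0$. We take $c_0$ large enough that each of the finitely many $o(1)$ terms below is at most $1/2$.

Write $h=h_{\mathbb P}$, $\nu=e^h\mathbb Q$, $z=\nu(\mathbb T^d)$ and $M=(d+1)\log(1/\lambda)$. By Lemma 1, $h\in H^{s+2}$ and
$$\int f\,d(\mathbb P-\nu)=\lambda\langle f,h\rangle\ \ \ \forall f\in\mathcal H,\qquad|z-1|\le\lambda\|h\|\le C,\qquad h\le M,\qquad\lambda\|h\|^2\le2M.\tag{6}$$
Set
$$I=\int|\nabla h|^2d\nu,\qquad D=I+\lambda\|\nabla h\|^2,\qquad\text{where }\|\nabla h\|^2=\sum_i\|\partial_ih\|_{\mathcal H}^2 .$$

### B.1 Reduction to a bound on the penalty

Since $q\,\mathcal A_bh=\mathrm{div}(q\nabla h)$, we have $\int\mathcal A_bh\,d\nu=-I$. Also
$$|\langle b\cdot\nabla h,h\rangle|\le C_\Lambda\|\nabla h\|\|h\|\le\tfrac14\|\nabla h\|^2+\tfrac A4\|h\|^2$$
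for some $A\in[1,\Lambda^c]$. Applying (6) to $f=\mathcal A_bh$ gives
$$-\int\mathcal A_bh\,d\mathbb P=D-\lambda\langle b\cdot\nabla h,h\rangle\ge\frac34D-\frac A4\lambda\|h\|^2 .$$
We prove below that
$$A\lambda\|h\|^2\le D.\tag{7}$$
It then follows that $-\int\mathcal A_bh\,d\mathbb P\ge D/2$. On the other hand, (6) with $f=h$ gives
$$F(\mathbb P)=\Big(\int he^hd\mathbb Q-z\log z\Big)+(z\log z-z+1)+\frac\lambda2\|h\|^2 .$$
The first term is at most $C_\Lambda I$, by the log-Sobolev inequality for $w=e^{h/2}$. The second is at most $(z-1)^2\le\lambda^2\|h\|^2$. With (7), we obtain $F(\mathbb P)\le C_\Lambda D$, which proves the theorem.

To prove (7), suppose that $D<A\lambda\|h\|^2$. Then $h\ne0$, and
$$I\le A\lambda\|h\|^2\le2AM,\qquad\|\nabla h\|^2\le A\|h\|^2\le2AM/\lambda.\tag{8}$$
Hölder's inequality on Fourier coefficients gives $\|h\|^{s+1}\le\|h\|_{H^{s+1}}^s\|h\|_{L^2}$. Since $\|h\|_{H^{s+1}}^2=\|h\|^2+\|\nabla h\|^2\le(1+A)\|h\|^2$, we get
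$$\|h\|\le C_\Lambda\|h\|_{L^2}.\tag{9}$$

### B.2 The penalty is small

We show that $\lambda\|h\|^2=o(1)$. The idea is to replace $h$ by a smoother majorant, which is allowed because $\mathbb P$ is a positive measure.

By (8), $w=e^{h/2}$ satisfies $\|w\|_{H^1}^2\le\Lambda(z+I/4)\le C_\Lambda M$. The Sobolev and Hölder inequalities then give
$$\nu(S)\le C_\Lambda M|S|^{1/(d+1)}\quad\text{for every Borel set }S.\tag{10}$$

Fix exponents $\frac1{2s+2}<\beta_1<\beta_2<\frac1{2s}$ depending only on $s$, and set
$$\varrho=1/\lceil\lambda^{-\beta_1}\rceil,\qquad r=\lambda^{\beta_2},\qquad\zeta=\lambda^{(\beta_2-\beta_1)/(2s)}.$$
Each of $\varrho^{2s+2}/\lambda$, $\sqrt\lambda\,r^{-s}$, $\zeta$ and $\zeta^{-s}r/\varrho$ is at most a constant times a positive power of $\lambda$. Such quantities remain $o(1)$ after multiplication by a power of $M$. For $c_0$ large, $2r\le\varrho\le1/3$.

Let $\Omega=\{h\ge-M\}$, so that $|h|\le M$ on $\Omega$. Partition the torus into cubes of side $\varrho$. For a cube $Z$, let $3Z$ be the concentric cube of side $3\varrho$. Call $Z$ *good* if
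$$|\Omega\cap Z|\ge\zeta|Z|\qquad\text{and}\qquad\varrho^{2s+2-d}\int_{3Z}|\nabla^{s+1}h|^2dx\le1 .$$
Let $\Omega_{\rm bad}$ be the part of $\Omega$ outside the good cubes. By (8), the cubes that fail the second condition have total volume at most $C\varrho^{2s+2}\|\nabla h\|^2\le C_\Lambda M\varrho^{2s+2}/\lambda$. Those that fail the first contribute at most $\zeta$ to $|\Omega_{\rm bad}|$. Hence (10) gives $M\nu(\Omega_{\rm bad})=o(1)$.

Rescale a good cube $Z$ to unit size. The Bramble-Hilbert lemma provides a polynomial $\pi$ within distance $C$ of $h$ in $C^1(3Z)$. Then $|\pi|\le M+C$ on $\Omega\cap Z$, so $|\pi|\le CM\zeta^{-s}$ on $3Z$ by the Remez inequality. The same bound holds for $\nabla\pi$, by equivalence of norms on polynomials of degree at most $s$. In the original coordinates,
$$\sup_{3Z}|\nabla h|\le CM\zeta^{-s}/\varrho.\tag{11}$$

Define $h^\sharp(x)=\max\{-M,\max_{|y-x|\le r}h(y)\}$ and $\tilde h=\chi_r*h^\sharp$. Then $|\tilde h|\le M$, $\|\tilde h\|\le CMr^{-s}$, and
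$$h(x)\le\tilde h(x)\le\max\Big\{-M,\max_{|y-x|\le2r}h(y)\Big\}.$$
Using (6) twice, and $\mathbb P\ge0$,
$$\lambda\|h\|^2=\int h\,d(\mathbb P-\nu)\le\lambda\langle\tilde h,h\rangle+\int(\tilde h-h)\,d\nu .$$
The first term on the right is at most $CMr^{-s}\sqrt{2\lambda M}=o(1)$. We split the second into three parts.

- On $\Omega\setminus\Omega_{\rm bad}$, (11) gives $\tilde h-h\le CM\zeta^{-s}r/\varrho=o(1)$, and $z\le C$.
- The set $\Omega_{\rm bad}$ contributes at most $2M\nu(\Omega_{\rm bad})=o(1)$.
- The complement of $\Omega$ contributes at most $\sup_{t\le-M}(M-t)e^t=2Me^{-M}=o(1)$.

Thus $\lambda\|h\|^2=o(1)$.

### B.3 Conclusion

By (8), we now have $I=o(1)$. Let $\bar w=\int w\,d\mathbb Q$. The Poincaré inequality gives $\mathrm{Var}_{\mathbb Q}(w)\le C_\Lambda I$. Since $\bar w^2=z-\mathrm{Var}_{\mathbb Q}(w)$,
$$|\bar w-1|\le|\bar w^2-1|\le\lambda\|h\|+C_\Lambda I .$$
Using $I\le\min\{1,A\lambda\|h\|^2\}$, we get $\int(w-1)^2d\mathbb Q\le C_\Lambda\lambda\|h\|^2$. As $(e^{t/2}-1)^2\ge\frac18\min\{t^2,1\}$ for all real $t$,
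$$\frac{\|h\|_{L^2}^2}{\max\{1,K\|h\|^2\}}\le\int\min\{h^2,1\}\,dx\le C_\Lambda\lambda\|h\|^2 .$$
With (9), this gives $\min\{\|h\|^2,1\}\le C_\Lambda\lambda\|h\|^2$. The right side is at most $\frac12\|h\|^2$, because $C_\Lambda\lambda=o(1)$. It is also at most $\frac12$, by Section B.2. Hence $h=0$, a contradiction. This proves (7). ∎

## C Proof of Theorem 2

In this section and the next, $x\lesssim y$ means $x\le\lambda^{-c}y$. Since $\lambda\le1/\Lambda\le1/2$, this notation absorbs constants $C$ and powers $\Lambda^c$.

Let $h=h_{\mathbb P_\theta}$, and let $g=(g_1,\dots,g_L)$ be the gradient of $\theta\mapsto F(\mathbb P_\theta)$, so that $\nabla G(\theta)=g+\alpha\theta$. By Lemmas 1 and 2, $F(\mathbb P_\theta)$, $\|h\|$ and $\|g\|$ are all $\lesssim1$.

The theorem is therefore immediate if $\|\nabla G(\theta)\|>1$. Otherwise,
$$\|\theta\|\lesssim\alpha^{-1},\qquad\delta=T/L\le\alpha^{18},\qquad\delta\sum_l(1+\|v_l\|)^2\le2T+2\|\theta\|^2\lesssim\alpha^{-2}.\tag{12}$$
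In particular $\delta(1+\|\theta\|^2)\lesssim\alpha^{16}$. If the hypothesis of Lemma 3 fails, then $1\lesssim\alpha$, and the theorem is again immediate. We may thus apply Lemma 3, which gives $\|u_l\|\lesssim\alpha^{-s}$. Together with $\|u_l\|_\infty\le\|h\|_\infty$ and (5), this yields
$$\|u_l\|_{C^i}\lesssim\alpha^{-2i},\qquad0\le i\le6.\tag{13}$$

### C.1 The gradient and the Hamiltonian

Let $S_lf(x)=(e^{\delta\Delta}f)(x+\delta v_l(x))$ be the transition operator of layer $l$. Then
$$u_L=h,\qquad u_{l-1}=S_lu_l,\qquad\int f\,d\rho_l=\int S_lf\,d\rho_{l-1}.$$
Write $S_l=\mathrm{Id}+\delta\mathcal A_{v_l}+R_l$. Since $\delta(1+\|v_l\|)\le C$, Taylor's formula for the heat semigroup and for the composition gives
$$\|S_lf-f\|_\infty\le C\delta(1+\|v_l\|)\|f\|_{C^2},\qquad\|R_lf\|_{C^i}\le C\delta^2(1+\|v_l\|)^2\|f\|_{C^{i+4}}\quad(i=0,2).\tag{14}$$

We have $\int h\,d\mathbb P_\theta=\int S_lu_l\,d\rho_{l-1}$. For fixed $h$, neither $u_l$ nor $\rho_{l-1}$ depends on $v_l$. By Lemma 2,
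$$\langle g_l,\varphi\rangle=\int\varphi\cdot S_l\nabla u_l\,d\rho_{l-1},\qquad\varphi\in\mathcal V.$$
Define $m_l\in\mathcal V$ by $\langle m_l,\varphi\rangle=\int\varphi\cdot\nabla u_l\,d\rho_l$. The minimum in (3) is attained at $p_l=-m_l/\alpha$, and
$$\mathcal E_l=\int\Delta u_l\,d\rho_l-\frac{\|m_l\|^2}{2\alpha}.\tag{15}$$

The first bound in (14) gives $\|m_l-g_l\|\le C\delta(1+\|v_l\|)\|u_l\|_{C^3}$. View $m=(m_l)$ and $p=(p_l)$ as elements of $\mathcal V^L$. Then (12) and (13) give $\|m-g\|\lesssim\delta\alpha^{-7}\le\alpha^{11}$. Since $\alpha(\theta-p)=\nabla G(\theta)+m-g$ and $\|m_l\|\le C\|u_l\|_{C^1}$, we obtain
$$\|m\|\lesssim1,\qquad\|p\|\lesssim\alpha^{-1},\qquad\max_l\|p_l\|\lesssim\alpha^{-3},\qquad\|\theta-p\|\lesssim\alpha^{-1}\|\nabla G(\theta)\|+\alpha^{10}.\tag{16}$$

### C.2 The Hamiltonian is almost conserved

Using $p_l$ as a competitor in the definition of $\mathcal E_{l-1}$,
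$$\mathcal E_{l-1}-\mathcal E_l\le\int(\mathcal A_{p_l}S_l-S_l\mathcal A_{p_l})u_l\,d\rho_{l-1}=\int\big(\delta[\mathcal A_{p_l},\mathcal A_{v_l}]+[\mathcal A_{p_l},R_l]\big)u_l\,d\rho_{l-1},$$
where brackets denote commutators. The first commutator vanishes when $v_l=p_l$. More precisely, with $y=v_l-p_l$,
$$[\mathcal A_{p_l},\mathcal A_{v_l}]u=2\nabla y:\nabla^2u+\big(\Delta y+(p_l\cdot\nabla)y-(y\cdot\nabla)p_l\big)\cdot\nabla u .$$
The second commutator is controlled by (14). Hence $\mathcal E_{l-1}-\mathcal E_l\le\epsilon_l$, where
$$\epsilon_l=C\delta(1+\|p_l\|)\|v_l-p_l\|\,\|u_l\|_{C^2}+C\delta^2(1+\|v_l\|)^2(1+\|p_l\|)\|u_l\|_{C^6}.$$
By the Cauchy-Schwarz inequality, (12), (13) and (16),
$$\sum_l\epsilon_l\lesssim\alpha^{-4}(\sqrt T+\|p\|)\|\theta-p\|+\delta\,\alpha^{-2}\alpha^{-3}\alpha^{-12}\lesssim\alpha^{-6}\|\nabla G(\theta)\|+\alpha.\tag{17}$$
Every $\mathcal E_l$ is at most $\mathcal E_L+\sum_i\epsilon_i$. Averaging over $l$,
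$$-\mathcal E_L\le-\frac1L\sum_{l=1}^L\mathcal E_l+\sum_l\epsilon_l.\tag{18}$$

### C.3 The average of the Hamiltonian

For $t\in[0,\delta]$, interpolate layer $l$ by
$$\rho_{l,t}=e^{t\Delta}\big((\mathrm{id}+\delta v_l)_\#\rho_{l-1}\big),\qquad u_{l,t}=e^{(\delta-t)\Delta}u_l .$$
The measure $\rho_0$ is uniform, and the maps $\mathrm{id}+\delta v_l$ are $C^s$ diffeomorphisms by Lemma 3. Each $\rho_{l,t}$ is therefore a positive $C^{s-1}$ density. The heat semigroup is symmetric and commutes with $\Delta$, so for every $t$,
$$\int\Delta u_l\,d\rho_l=-\int\nabla u_{l,t}\cdot\nabla\rho_{l,t}\,dx.\tag{19}$$
We bound the two gradients separately.

*Variance.* We have $\frac d{dt}\int u_{l,t}^2\rho_{l,t}=2\int|\nabla u_{l,t}|^2\rho_{l,t}$ and $\int u_{l,0}^2\rho_{l,0}=\int u_{l-1}^2\rho_{l-1}$. Summing over the layers,
$$\sum_l\int_0^\delta\!\!\int|\nabla u_{l,t}|^2\rho_{l,t}\,dx\,dt\le\frac12\|h\|_\infty^2 .$$

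*Entropy.* The quantity $\int\rho\log\rho$ is nonnegative, and vanishes at $\rho_0$. The drift of layer $l$ increases it by $-\int\log\det(\mathrm{Id}+\delta\nabla v_l)\,d\rho_{l-1}\le C\delta\|v_l\|$. The heat flow decreases it at rate $\int|\nabla\rho|^2/\rho$. Hence
$$\sum_l\int_0^\delta\!\!\int\frac{|\nabla\rho_{l,t}|^2}{\rho_{l,t}}\,dx\,dt\le C\delta\sum_l\|v_l\|\le C\sqrt T\,\|\theta\|\lesssim\alpha^{-2}.$$

Integrate (19) over $t$, sum over $l$, and apply the Cauchy-Schwarz inequality. This gives $\big|\delta\sum_l\int\Delta u_l\,d\rho_l\big|\lesssim\alpha^{-1}$. By (15) and (16),
$$-\frac1L\sum_l\mathcal E_l=\frac1T\Big(\frac{\|m\|^2}{2\alpha}-\delta\sum_l\int\Delta u_l\,d\rho_l\Big)\lesssim\frac1{\alpha T}=\alpha.\tag{20}$$

### C.4 The last layer

Assumption 1 gives $b\in\mathcal V$ and $\|b\|\le\Lambda^c$. Take $\varphi=b$ in (3) at $l=L$, where $u_L=h$ and $\rho_L=\mathbb P_\theta$. By Theorem 1,
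$$\Lambda^{-c}\,\mathrm{KALE}(\mathbb P_\theta\,\|\,\mathbb Q)\le-\int\mathcal A_bh\,d\mathbb P_\theta\le\frac\alpha2\|b\|^2-\mathcal E_L .$$
Inserting (17), (18) and (20) concludes the proof. ∎

## D Proof of Theorem 3

We follow the nonconvex-strongly-concave analysis of [25], and check that all constants are $\lesssim1$. Write $h_\theta=h_{\mathbb P_\theta}$, $W=\lambda^{-d-1}$,
$$e_j=\|h^j-h_{\theta^j}\|,\qquad r_j=\|\nabla G(\theta^j)\|,$$
and let $\mathbb E_j$ be the expectation given $(\theta^j,h^j)$. Write the updates as $\theta^{j+1}=\theta^j-\gamma\widehat g_j$ and $h^{j+1}=h^j+\eta\widehat\Phi_j$. If $\eta\lambda\le1$, induction gives $\|h^j\|\le\sqrt K(1+W)/\lambda\lesssim1$.

We have $\mathbb E_j\widehat\Phi_j=\Phi(h^j,\theta^j)$, where
$$\Phi(h,\theta)=\int k(x,\cdot)\,d\mathbb P_\theta(x)-\int\min\{e^{h(y)},W\}\,k(y,\cdot)\,d\mathbb Q(y)-\lambda h .$$
By Lemma 1, $\Phi(h_\theta,\theta)=0$. The function $t\mapsto\min\{e^t,W\}$ is nondecreasing and $W$-Lipschitz, so
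$$\langle\Phi(h,\theta),h-h_\theta\rangle\le-\lambda\|h-h_\theta\|^2,\qquad\|\Phi(h,\theta)\|\le(KW+\lambda)\|h-h_\theta\| .$$
Combining these facts with Lemma 2, we can choose $\Gamma=\lambda^{-c}\geq1$ such that:

- the maps $\nabla G$ and $\theta\mapsto h_\theta$ are $\Gamma$-Lipschitz;
- $\|\mathbb E_j\widehat g_j-\nabla G(\theta^j)\|\le\Gamma e_j$ and $\|\mathbb E_j\widehat\Phi_j\|\le\Gamma e_j$;
- the conditional variances of $\widehat g_j$ and $\widehat\Phi_j$ are at most $\Gamma L/B$ and $\Gamma/B$.

Set $\eta=\lambda/\Gamma^2$, $a=\eta\lambda$ and $\gamma=a/(32\Gamma^2)$.

**The generator.** Let $V_j=\mathbb E_j\|\widehat g_j\|^2\le2r_j^2+2\Gamma^2e_j^2+\Gamma L/B$. By smoothness of $G$,
$$\mathbb E_jG(\theta^{j+1})\le G(\theta^j)-\frac\gamma2r_j^2+\frac\gamma2\Gamma^2e_j^2+\frac{\Gamma\gamma^2}2V_j .$$

**The critic.** We have
$$\mathbb E_j\|h^{j+1}-h_{\theta^j}\|^2\le(1-2\eta\lambda+\eta^2\Gamma^2)e_j^2+\frac{\eta^2\Gamma}B\le(1-a)e_j^2+\frac1B .$$
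Since $(x+y)^2\le(1+a/2)x^2+(3/a)y^2$ and $\|h_{\theta^{j+1}}-h_{\theta^j}\|\le\Gamma\gamma\|\widehat g_j\|$,
$$\mathbb E_je_{j+1}^2\le\Big(1-\frac a2\Big)e_j^2+\frac2B+\frac{3\Gamma^2\gamma^2}aV_j .$$

**Summation.** Let $\Psi_j=G(\theta^j)+e_j^2\ge0$, and add the two estimates. The coefficient of $V_j$ is at most $4\Gamma^2\gamma^2/a=\gamma/8$. Therefore
$$\mathbb E_j\Psi_{j+1}-\Psi_j\le-\frac\gamma4r_j^2-\Big(\frac a2-\frac34\gamma\Gamma^2\Big)e_j^2+\frac{3L}B\le-\frac\gamma4r_j^2+\frac{3L}B .$$
Lemma 1 gives $\Psi_0\lesssim1+\alpha\|\theta^0\|^2$. Summing over $j<n$,
$$\mathbb E\,r_N^2\lesssim\frac{1+\alpha\|\theta^0\|^2}n+\frac LB .$$
The result follows from Theorem 2 and Jensen's inequality. ∎

## E Proof of Theorem 4

On the circle, Cauchy noise of scale $\sigma\le1$ has density $\sum_{\xi\in\mathbb Z}e^{-2\pi\sigma|\xi|}e^{2\pi i\xi x}$. This Poisson kernel is at least $\tanh(\pi\sigma)\ge\sigma/2$, and its derivative of order $m\le2s+1$ is bounded by $C\sigma^{-m-1}$. Hence the law $\mathbb Q_\sigma$ of the noisy samples satisfies Assumption 1 with $\Lambda=C\sigma^{-(d+2s+1)}$, whatever $\mathbb Q$ is.

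A Cauchy variable has a finite moment of order $1/2$, and $\min\{x,1\}\le\sqrt x$. Thus $W_1(\mathbb Q,\mathbb Q_\sigma)\le C\sqrt\sigma$. We take $\sigma=\varepsilon^2/C$, so that this distance is at most $\varepsilon/4$, and we set $\lambda=\Lambda^{-c_0}$.

Let $F$ be defined by (1) with target $\mathbb Q_\sigma$. If $\|f\|_{\mathcal H}\le K^{-1/2}$ and $0<t\le1$, then $e^{tf}\le1+tf+t^2$. Testing (1) with $tf$ gives
$$\int f\,d(\mathbb P-\mathbb Q_\sigma)\le F(\mathbb P)/t+2t .$$
A 1-Lipschitz function $f$ with $f(0)=0$ satisfies $\|f-\chi_r*f\|_\infty\le r$ and $\|\chi_r*f\|_{\mathcal H}\le Cr^{-s}$. By Kantorovich duality, for every $\mathbb P$,
$$W_1(\mathbb P,\mathbb Q_\sigma)\le2r+Cr^{-s}\big(F(\mathbb P)/t+t\big).$$

Take $r=\varepsilon/8$ and $t=\varepsilon r^s/(4C)$, with $C\geq1$ the constant in this last display. Use Theorem 3 with the parameters (4) and $\alpha=\lambda^ct^2$, so that $\mathbb EF(\mathbb P_{\theta^N})\le t^2$. Then $\mathbb EW_1(\mathbb P_{\theta^N},\mathbb Q_\sigma)\le3\varepsilon/4$, and the triangle inequality gives the claim. The quantities $1/\sigma$, $1/\lambda$, $1/\alpha$, $L$, $n$ and $B$ are all at most $\varepsilon^{-c}$, and so is the cost $O(n^2B^2L)$. ∎

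## F Auxiliary Lemmas

**Lemma 1 (Bounds on the witness function).** *Under Assumptions 1 and 2, for every $\mathbb P$, the function $h=h_{\mathbb P}$ belongs to $H^{s+2}$ and satisfies (6). Moreover, $\|h\|\le4\sqrt K/\lambda$ and $0\le F(\mathbb P)\le2K/\lambda$.*

*Proof.* As in [4], comparing with the zero function and using $e^h\ge1+h$ gives
$$0\le F(\mathbb P)\le2\sqrt K\|h\|-\frac\lambda2\|h\|^2 .$$
This implies the last two bounds.

The identity in (6) is the optimality condition for (1). Applied to trigonometric functions, it shows that the Fourier coefficients of $h$ are $O(|\xi|^{-2s})$. Since $2(s-2)>d$, we get $h\in H^{s+2}$. Applied to $f=1$, which has norm one, it gives $|z-1|\le\lambda\|h\|\le4\sqrt K$.

The function $h$ is $C/\lambda$-Lipschitz, so $h\ge\max h-1$ on a ball of radius $\lambda/C$. From $z\le C$ and $q\ge1/\Lambda$ we deduce $e^{\max h}\le C\Lambda\lambda^{-d}$. For $c_0$ large, this is at most $\lambda^{-d-1}=e^M$. Finally,
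$$\lambda\|h\|^2=\int h\,d\mathbb P-\int he^hd\mathbb Q\le M+1/e\le2M.\qquad∎$$

**Lemma 2 (Smoothness in the weights).** *Let $f$ be bounded and measurable, and let $J(\theta,f)=\int f\,d\mathbb P_\theta$. Define $\Xi\in\mathcal V^L$ by $\Xi_l=\kappa(X_{l-1},\cdot)U_l/\sqrt{2\delta}$. Then*
$$\nabla_\theta J=\mathbb E[f(X_L)\,\Xi],\qquad\mathbb E\|\Xi\|^2\le dKL/2,\qquad\|\nabla_\theta J\|\le\sqrt K\|f\|_\infty,$$
*and $\nabla_\theta J$ is $K\|f\|_\infty$-Lipschitz in $\theta$.*

*Under Assumptions 1 and 2, the gradient of $\theta\mapsto F(\mathbb P_\theta)$ is $\nabla_\theta J(\theta,f)$ evaluated at $f=h_{\mathbb P_\theta}$. This gradient is bounded by $C/\lambda$. Both it and $\theta\mapsto h_{\mathbb P_\theta}$ are $C/\lambda$-Lipschitz.*

*Proof.* Let $\varphi\in\mathcal V^L$. Replacing $\theta$ by $\theta+t\varphi$ amounts to shifting $U_l$ by $t\sqrt{\delta/2}\,\varphi_l(X_{l-1})$. The Gaussian change of measure gives
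$$J(\theta+t\varphi,f)=\mathbb E\big[f(X_L)\,e^{tS-t^2V/2}\big],$$
where the expectation is under $\theta$, and
$$S=\sqrt{\delta/2}\sum_l\varphi_l(X_{l-1})\cdot U_l=\langle\varphi,\Xi\rangle,\qquad V=\frac\delta2\sum_l|\varphi_l(X_{l-1})|^2\le\frac K2\|\varphi\|^2 .$$
Here we used $\kappa(x,x)\le K$, which also gives the bound on $\mathbb E\|\Xi\|^2$. The sum $S$ is a martingale, so $\mathbb ES^2=\mathbb EV$. The first two derivatives at $t=0$ are $\mathbb E[f(X_L)S]$ and $\mathbb E[f(X_L)(S^2-V)]$. They are bounded by $\sqrt K\|f\|_\infty\|\varphi\|$ and $K\|f\|_\infty\|\varphi\|^2$, uniformly in $\theta$. This proves the claims on $J$.

These bounds are uniform over the unit ball of $\mathcal H$. The mean embedding $\mu_\theta=\int k(x,\cdot)\,d\mathbb P_\theta$ is therefore differentiable and $C$-Lipschitz in $\theta$. As a function of the mean embedding, $F$ is the convex conjugate of a $\lambda$-strongly convex function. It is thus differentiable, and its gradient $h_{\mathbb P}$ is $1/\lambda$-Lipschitz (see also [7]). The chain rule and Lemma 1 give the remaining claims. ∎

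**Lemma 3 (Polynomial bounds through the depth).** *There is $c_*=c_*(d,s)\in(0,1]$ with the following property. Suppose that $\delta(1+\|\theta\|^2)\le c_*$. Then each map $\mathrm{id}+\delta v_l$ is a $C^s$ diffeomorphism with $\delta\|\nabla v_l\|_\infty\le1/2$. Moreover, for $h\in\mathcal H$, the functions $u_l(x)=\mathbb E[h(X_L)\mid X_l=x]$ satisfy*
$$\|u_l\|\le C(1+\|\theta\|)^s\|h\| .$$

*Proof.* We have $\delta\|v_l\|_{C^s}\le C\sqrt\delta\,\|\theta\|\le C\sqrt{c_*}$, which gives the first claim for small $c_*$.

Let $\psi=\mathrm{id}+\delta v_l$ and $|\beta|\le s$. By the chain rule, $\partial^\beta(f\circ\psi)-(\partial^\beta f)\circ\psi$ is a sum of terms $(\partial^{\beta'}f)\circ\psi$ with $|\beta'|\le s$, each multiplied by a function bounded by $C\delta\|v_l\|$. The Jacobian of $\psi$ is $1+O(\delta\|v_l\|)$. Also, $\|f\|^2$ is a linear combination of the $\|\partial^\beta f\|_{L^2}^2$, $|\beta|\le s$, with positive coefficients. Hence
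$$\|f\circ\psi\|^2\le e^{C_1\delta\|v_l\|}\|f\|^2,\qquad C_1=C_1(d,s).$$

Set $a=1+\|\theta\|^2$, so that $\delta a\le1$. The squared multiplier of $e^{\delta\Delta}$ is at most $e^{-2\delta a}$ when $|2\pi\xi|^2>a$. At the other frequencies, it is at most $1\le e^{-2\delta a}+2\delta a$. Therefore
$$\|e^{\delta\Delta}f\|^2\le e^{-2\delta a}\|f\|^2+2\delta a(1+a)^s\|f\|_{L^2}^2 .$$
Since $u_{l-1}=(e^{\delta\Delta}u_l)\circ\psi$ and $\|u_l\|_{L^2}\le\|h\|_\infty$, we obtain
$$\|u_{l-1}\|^2\le e^{C_1\delta\|v_l\|-2\delta a}\big(\|u_l\|^2+C\delta a^{s+1}\|h\|_\infty^2\big).$$

Over any $i$ consecutive layers,
$$C_1\delta\sum\|v_l\|\le C_1\sqrt{i\delta a}\le i\delta a+C_1^2/4 .$$
The product of the exponential factors over these layers is thus at most $Ce^{-i\delta a}$. Iterating from $u_L=h$ and using $\sum_{i\ge1}e^{-i\delta a}\le1/(\delta a)$, we conclude that $\|u_l\|^2\le Ca^s\|h\|^2$. ∎
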